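\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{The Quantum $W_1$ Modulus of Continuity of the\\ von Neumann Entropy to Within One Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with an error smaller than one bit, the largest difference between the entropies of two states of $n$ qudits within a given quantum Wasserstein distance of order 1. The result holds for every number of qudits, every local dimension and every distance. Our upper bound is strictly smaller than the bound of De Palma and Trevisan at every positive distance, the gain is unbounded, and for one qudit we recover Audenaert's sharp inequality. The proof rests on a majorization theorem that replaces the classical couplings, and the one-bit accuracy persists when the spectrum of the less entropic state is prescribed. We also show that the squared local dimension in the bound of De Palma and Trevisan can be replaced by an effective dimension computed from the one-qudit marginals. This gain is linear in $n$, holds with arbitrary quantum side information, and is optimal. Finally, we prove a bound for infinite-dimensional sites with an energy constraint and find its optimal leading term for bosonic modes.
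\end{abstract}

\begin{IEEEkeywords}
Quantum Wasserstein distance, von Neumann entropy, continuity bounds, majorization, random codes, energy constraints.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{T}{wo} states of a large quantum system can be perfectly distinguishable and still differ only on a small fraction of the sites. Their entropies per site are then close, but the trace distance cannot detect this. The quantum $W_1$ distance of De Palma, Marvian, Trevisan and Lloyd \cite{DMTL} measures how many sites have to be modified, and the main theorem of Ref.~\cite{DMTL} states that it controls the entropy. This control has since been applied to infinite spin systems \cite{DT} and to almost i.i.d.\ sources \cite{GDL}.

The quantity behind these results is the modulus of continuity
\begin{equation}
\omega(W)=\max\left\{|S(\rho)-S(\sigma)|:\|\rho-\sigma\|_{W_1}\le W\right\},
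\end{equation}
where $\rho$ and $\sigma$ are states of $n$ qudits of dimension $d$. We ask what its value is at finite $n$ and $d$, and what replaces $d$ when the states occupy only a small part of each local Hilbert space.

\subsection{The known continuity bounds}
Theorem 1 of Ref.~\cite{DMTL} reads
\begin{equation}\label{eq:DMTL}
\omega(W)\le (W+1)\ln(W+1)-W\ln W+W\ln\left(d^2n\right).
\end{equation}
To our knowledge, the best bound available is the following strengthening of \eqref{eq:DMTL}, where $h_2$ is the binary entropy:

\begin{thm*}[De Palma and Trevisan {\cite[Theorem 9.1]{DT}}]
For any states $\rho$, $\sigma$ of $n$ qudits,
\begin{equation}\label{eq:DT}
|S(\rho)-S(\sigma)|\le n\,h_2(W/n)+W\ln\left(d^2-1\right),\qquad W=\|\rho-\sigma\|_{W_1}.
\end{equation}
\end{thm*}

This is the classical bound of Polyanskiy and Wu \cite[Proposition 8]{PW} with $d^2$ in place of $d$, and it is quoted as the optimal bound in recent work \cite{GLHL}. Combined with the trivial bound $n\ln d$, it is indeed optimal up to $o(n)$ for fixed $d$ (see Proposition \ref{prop:tight}). However, for $n=1$ it misses Audenaert's inequality \cite{Aud}, it ignores all information on the states, and it diverges for $d\to\infty$.

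\subsection{Our contribution}
List the weights of the $d^{2n}$ generalized Pauli operators in nondecreasing order $\ell_1\le\ell_2\le\ldots$, so that the integer $k$ appears $\binom nk(d^2-1)^k$ times. Keep only the first $d^n$ weights, and set
\begin{equation}\label{eq:Phi}
Z(\lambda)=\sum_{m=1}^{d^n}\e^{-\lambda\ell_m},\qquad
\Phi(W)=\inf_{\lambda\ge0}\left(\lambda W+\ln Z(\lambda)\right).
\end{equation}
Our main result (Theorem \ref{thm:main}) is that, for all $n$, $d$ and $W$,
\begin{equation}
\Phi(W)-\ln2<\omega(W)\le\Phi(W).
\end{equation}
The function $\Phi$ is strictly below the right-hand side of \eqref{eq:DT} for every $W>0$. Even when \eqref{eq:DT} is capped at $n\ln d$, the gain reaches $(\frac12-o(1))\ln n$ for large $n$, and $\frac12\ln d-O(1)$ for odd $n$ and large $d$. No bound that depends only on $n$, $d$ and $W$ can gain one more bit.

In Section \ref{sec:env}, we build Lipschitz observables with a controlled spectrum. In Section \ref{sec:maj}, we deduce that the spectrum of $\rho$ majorizes a classical transport plan that starts from the spectrum of $\sigma$ and costs at most $\|\rho-\sigma\|_{W_1}$. We also show that this constraint captures the maximum entropy of $\rho$ to within one bit for every spectrum of $\sigma$. The main result follows in Section \ref{sec:main}.

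A gain linear in $n$ requires information on the states. In Section \ref{sec:marg}, we prove that the one-qudit marginals $\sigma_i$ suffice: in the upper bound to $S(\rho)-S(\sigma)$, the constant $d^2$ can be lowered to
\begin{equation}\label{eq:D}
D(\sigma)=\frac dn\sum_{i=1}^n\left(\Tr\sqrt{\sigma_i}\right)^2\in\left[d,d^2\right].
\end{equation}
This constant equals $d^2$ only if all the marginals are maximally mixed. The bound extends to the conditional entropy, for which it is attained for every $n$.

In Section \ref{sec:energy}, we treat infinite-dimensional sites. For $n$ bosonic modes with $E$ photons per mode and distance $nw$, the modulus per mode has leading term $2w\ln(E/w)$. Section \ref{sec:future} lists the questions left open.

\subsection{Related works}
Hamming neighborhoods of a subspace appear in Refs.~\cite{OW,EH}. The observable that measures the distance from a subspace is Lipschitz \cite{DR,DT}, and the proof of \eqref{eq:DT} combines this fact with a count of local errors. Our construction in Section \ref{sec:env} is a minimum, in the spectral order, of translates of these observables. The stability of Lipschitz conditions under spectral minima and maxima goes back to Kuperberg and Weaver \cite{KW}. Our lower bounds use random coding, in the spirit of the hashing bound \cite{BDSW}. Majorization in trace-distance balls has been studied by Hanson and Datta \cite{HD}, and Ref.~\cite{GLHL} proves an asymptotic $W_1$ stability of the spectrum around i.i.d.\ states.

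For the trace distance, the sharp continuity bound for the conditional entropy was proved in Refs.~\cite{BLT,ABD} when the marginals on the conditioning system coincide. Berta, Costa Rico, Kossmann, Lami and Zeiss \cite{BCKLZ} removed this hypothesis, and gave refinements in terms of the conditional min-entropy and the Schmidt number. Section \ref{sec:marg} keeps the hypothesis, and for $n=1$ it implies the bound of Refs.~\cite{BLT,ABD}. As in Ref.~\cite{BCKLZ}, we apply the operator monotonicity of the logarithm to a noisy version of $\sigma$. The idea that noise makes the logarithm of a density Lipschitz is already in Ref.~\cite{PW}. See also Ref.~\cite{MSR}, which proves the $W_1$ continuity of the relative entropy from sets of states stable under local noise. What we add to this smoothing method is a weighted noise that does not preserve the trace, and whose cost depends only on the one-site marginals.

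Energy-constrained continuity bounds for the trace distance are due to Winter \cite{Win}, and their optimal forms were found in Refs.~\cite{BDJ,BDJS}. We are not aware of an earlier counterpart for the quantum $W_1$ distance that is uniform in the number of sites.

\section{Notation}
Let $d\ge2$, $n\ge1$, $N=d^n$ and $[n]=\{1,\ldots,n\}$. We call $A$ the system of the $n$ qudits, and $R$ a finite-dimensional reference system, which is trivial except in Section \ref{sec:marg} and in the Appendix. For any self-adjoint $X$ on $AR$ with $\Tr_AX=0$, let
\begin{equation}\label{eq:W1}
\|X\|_{W_1}=\frac12\min\left\{\sum_{i=1}^n\big\|X^{(i)}\big\|_1:\ X=\sum_{i=1}^nX^{(i)},\ X^{(i)}=X^{(i)\dagger},\ \Tr_iX^{(i)}=0\right\}.
\end{equation}
For trivial $R$, this is the norm of Ref.~\cite{DMTL}. The properties we need are collected in Lemma \ref{lem:basic} of the Appendix. We write $S$ for both the von Neumann and the Shannon entropy, in nats.

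Let $\mathcal X=(\mathbb Z_d^2)^n$, and let $|x|$ be the number of nonzero components of $x\in\mathcal X$. The generalized Pauli operators are $U_x=U_{x_1}\otimes\cdots\otimes U_{x_n}$, where $U_{(a,b)}|l\rangle=\e^{2\pi\mathrm ibl/d}|l+a\rangle$. They satisfy $U_xU_y\propto U_{x+y}$ and $\Tr[U_x^\dagger U_y]=N\delta_{xy}$. The Gibbs variational principle gives
\begin{equation}\label{eq:Phimax}
\Phi(W)=\max\left\{S(q):\ q\text{ probability distribution on }[N],\ \sum_{m=1}^Nq_m\ell_m\le W\right\}.
\end{equation}
For $D>1$ and $w\ge0$, let
\begin{equation}\label{eq:f}
f_D(w)=\inf_{\lambda\ge0}\left(\lambda w+\ln\left(1+(D-1)\e^{-\lambda}\right)\right)=
\begin{cases}h_2(w)+w\ln(D-1)&w\le1-1/D,\\ \ln D&w\ge1-1/D.\end{cases}
\end{equation}
For $0<w\le1-1/D$, the infimum is attained at $\e^\lambda=(D-1)(1-w)/w$.

For a real function $c$ on a finite set, $c^\uparrow$ and $c^\downarrow$ list its values in nondecreasing and nonincreasing order. For probability distributions $\pi$ and $r$, padded with zeros to the same length, $\pi\prec r$ means that $\pi$ is a convex combination of permutations of $r$. Hence, if $r$ has $N$ entries and the domain of $c$ has at least $N$ points,
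\begin{equation}\label{eq:rearr}
\min_{\pi\prec r}\sum_z\pi(z)\,c(z)=\sum_{m=1}^Nr_m^\downarrow c_m^\uparrow.
\end{equation}
Finally, for a Haar random unit vector $\psi\in\mathbb C^K$ and any operator $B$,
\begin{equation}\label{eq:Haar}
\mathbb E\,|\langle\psi|B|\psi\rangle|^2=\frac{|\Tr B|^2+\Tr[B^\dagger B]}{K(K+1)}.
\end{equation}

\section{The quantum Lipschitz envelope}\label{sec:env}
On a metric space, any function $a$ lies above the $\lambda$-Lipschitz function $x\mapsto\min_y(a(y)+\lambda\,\mathrm{dist}(x,y))$. Proposition \ref{prop:env} performs this construction in an arbitrary orthonormal basis, whose vectors may be entangled.

\begin{prop}[Lipschitz envelope]\label{prop:env}
Let $\psi_1,\ldots,\psi_N$ be an orthonormal basis of $(\mathbb C^d)^{\otimes n}$, let $a\in\mathbb R^N$ and $\lambda\ge0$, and set $c(j,x)=a_j+\lambda|x|$ on $[N]\times\mathcal X$. There is a self-adjoint $H$, with eigenvalues $\eta_1\le\ldots\le\eta_N$, such that
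\begin{enumerate}
\item[(i)] $\langle\psi_j|H|\psi_j\rangle\le a_j$ for all $j\in[N]$;
\item[(ii)] $\eta_m\ge c_m^\uparrow$ for all $m\in[N]$;
\item[(iii)] $\Tr[HX]\le\lambda\|X\|_{W_1}$ for all traceless self-adjoint $X$.
\end{enumerate}
\begin{proof}
For $t\in\mathbb R$, let $P_t$ be the projector onto
\begin{equation}
\mathcal V_t=\mathrm{span}\left\{U_x\psi_j:c(j,x)\le t\right\}.
\end{equation}
Then $P_t$ is a nondecreasing right-continuous step function, equal to $0$ for $t<\min_ja_j$ and to $\I$ for $t\ge T=\max_ja_j$. The operator
\begin{equation}\label{eq:H}
H=T\,\I-\int_{-\infty}^TP_t\,\mathrm dt
\end{equation}
has $P_t$ as its spectral projector for $(-\infty,t]$.

Property (i) holds since $P_t\psi_j=\psi_j$ for $t\ge a_j$. For (ii), the space $\mathcal V_{\eta_m}$ has dimension at least $m$, so at least $m$ pairs satisfy $c(j,x)\le\eta_m$.

For (iii), fix $i\in[n]$. Let $P_t^{(i)}$ project onto the span of the vectors $Ov$, with $v\in\mathcal V_t$ and $O$ acting on the qudit $i$. This span is invariant under all such $O$ and their adjoints, so $P_t^{(i)}$ acts as the identity on that qudit. Each $O$ is a linear combination of operators $U_y$ with $|y|\le1$, and $c(j,x+y)\le c(j,x)+\lambda$ for these $y$. Therefore $P_t\le P_t^{(i)}\le P_{t+\lambda}$. Define $H^{(i)}$ by \eqref{eq:H} with $P_t^{(i)}$ in place of $P_t$. Then
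\begin{equation}
0\le H-H^{(i)}=\int_{\mathbb R}\left(P_t^{(i)}-P_t\right)\mathrm dt\le\int_{\mathbb R}\left(P_{t+\lambda}-P_t\right)\mathrm dt=\lambda\,\I,
\end{equation}
and Lemma \ref{lem:basic}(a) gives (iii).
\end{proof}
\end{prop}

\section{Majorization and the quantum \texorpdfstring{$W_1$}{W1} distance}\label{sec:maj}

\subsection{Error plans}
A classical coupling can be described by an initial string together with the error that is added to it. We keep this description, and replace the initial string with the label of an eigenvector.

\begin{defn}[Error plan]
Let $p$ be a probability distribution on $[N]$ and let $W\ge0$. The set $\mathcal C(p,W)$ of the error plans consists of the probability distributions $\pi$ on $[N]\times\mathcal X$ with
\begin{equation}
\sum_{x}\pi(j,x)=p_j\quad\forall\,j\in[N],\qquad\sum_{j,x}\pi(j,x)\,|x|\le W.
\end{equation}
\end{defn}

A state close to $\sigma$ need not arise from random Pauli errors on the eigenvectors of $\sigma$. Theorem \ref{thm:maj} states that its spectrum is nevertheless no more disordered than some error plan.

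\begin{thm}[$W_1$ majorization]\label{thm:maj}
Let the states $\rho$ and $\sigma$ have spectra $r$ and $p$, and let $\|\rho-\sigma\|_{W_1}\le W$. Then $\pi\prec r$ for some $\pi\in\mathcal C(p,W)$.
\begin{proof}
Otherwise, the nonempty compact convex sets $\mathcal C(p,W)$ and $\{\pi:\pi\prec r\}$ are disjoint. By strict separation and \eqref{eq:rearr}, some function $u$ on $[N]\times\mathcal X$ satisfies
\begin{equation}\label{eq:sep}
\max_{\pi\in\mathcal C(p,W)}\sum_{j,x}\pi(j,x)\,u(j,x)<\sum_{m=1}^Nr_m^\downarrow u_m^\uparrow.
\end{equation}
By linear programming duality, the left-hand side equals $\sum_jp_ja_j+\lambda W$ for some $a\in\mathbb R^N$ and $\lambda\ge0$ with
\begin{equation}
u(j,x)\le a_j+\lambda|x|=c(j,x)\qquad\forall\,j,x.
\end{equation}
Write $\sigma=\sum_jp_j|\psi_j\rangle\langle\psi_j|$ in an eigenbasis, and let $H$ be given by Proposition \ref{prop:env}. We get
\begin{equation}
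\sum_{m=1}^Nr_m^\downarrow u_m^\uparrow\le\sum_{m=1}^Nr_m^\downarrow\eta_m\le\Tr[\rho H]\le\Tr[\sigma H]+\lambda W\le\sum_jp_ja_j+\lambda W.
\end{equation}
The first step uses $u\le c$ and (ii). The second uses \eqref{eq:rearr} and the fact that the diagonal of $\rho$ in an eigenbasis of $H$ is majorized by $r$. The last two use (iii) and (i). This contradicts \eqref{eq:sep}.
\end{proof}
\end{thm}

\subsection{Maximum entropy for a prescribed spectrum}
The largest entropy compatible with Theorem \ref{thm:maj} is the classical quantity
\begin{equation}\label{eq:Psi}
\Psi(p,W)=\max\left\{S(r):\ r\text{ probability distribution on }[N],\ \pi\prec r\text{ for some }\pi\in\mathcal C(p,W)\right\}.
\end{equation}
Theorem \ref{thm:spec} shows that quantum states come within one bit of it.

\begin{thm}[Prescribed spectrum]\label{thm:spec}
Let $\Omega(p,W)$ be the maximum of $S(\rho)$ over the pairs of states such that $\sigma$ has spectrum $p$ and $\|\rho-\sigma\|_{W_1}\le W$. Then
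\begin{equation}
\Psi(p,W)-\ln\frac{2N+1}{N+1}\le\Omega(p,W)\le\Psi(p,W).
\end{equation}
\begin{proof}
The upper bound is Theorem \ref{thm:maj}. For the lower bound, let $r$ and $\pi$ achieve \eqref{eq:Psi}. Let $\psi_1,\ldots,\psi_N$ be a Haar random orthonormal basis, and set
\begin{equation}
\sigma=\sum_jp_j|\psi_j\rangle\langle\psi_j|,\qquad\rho=\sum_{j,x}\pi(j,x)\,U_x|\psi_j\rangle\langle\psi_j|U_x^\dagger.
\end{equation}
By Lemma \ref{lem:basic}(b) and the triangle inequality, $\|\rho-\sigma\|_{W_1}\le W$ for every choice of the basis.

We now bound the overlaps between the vectors $U_x\psi_j$ and $U_y\psi_k$ for $(j,x)\ne(k,y)$. They vanish if $x=y$. If $x\neq y$, then $B=U_x^\dagger U_y$ is a traceless unitary, and \eqref{eq:Haar} gives $\mathbb E|\langle\psi_j|B|\psi_j\rangle|^2=1/(N+1)$. Since $\sum_k|\langle\psi_j|B|\psi_k\rangle|^2=1$, symmetry gives for $k\ne j$
\begin{equation}
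\mathbb E\,|\langle\psi_j|B|\psi_k\rangle|^2=\frac N{N^2-1}=:\kappa.
\end{equation}
All the mean squared overlaps are thus at most $\kappa<1$. Let $b=(1-\kappa)\pi+\kappa$. Lemmas \ref{lem:mix} and \ref{lem:gibbs} of the Appendix give
\begin{equation}
\mathbb E\,S(\rho)\ge-\sum_{j,x}\pi(j,x)\ln b(j,x)\ge S(r)-\ln\sum_{m=1}^Nb_m^\downarrow.
\end{equation}
The last sum is at most $1-\kappa+N\kappa=(2N+1)/(N+1)$, and some basis achieves at least the mean entropy.
\end{proof}
\end{thm}

\section{The \texorpdfstring{$W_1$}{W1} modulus of continuity of the entropy}\label{sec:main}

\subsection{The one-bit estimate}
It remains to find the spectrum that maximizes $\Psi(p,W)-S(p)$. We show that it is the spectrum of a pure state.

\begin{thm}[$W_1$ modulus of continuity]\label{thm:main}
For any states $\rho$, $\sigma$ of $n$ qudits,
\begin{equation}
|S(\rho)-S(\sigma)|\le\Phi\left(\|\rho-\sigma\|_{W_1}\right).
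\end{equation}
Moreover, for any $W\ge0$,
\begin{equation}
\Phi(W)-\ln2<\omega(W)\le\Phi(W).
\end{equation}
\begin{proof}
Let $r$ and $\pi$ achieve \eqref{eq:Psi}, and let $\lambda\ge0$. On the pairs with $p_j>0$, define $b(j,x)=p_j\e^{-\lambda|x|}$. A set of $N$ pairs contains at most $N$ strings for each $j$, and the sum of $\e^{-\lambda|x|}$ over at most $N$ strings is at most $Z(\lambda)$. Hence
\begin{equation}
\sum_{m=1}^Nb_m^\downarrow\le\sum_jp_j\,Z(\lambda)=Z(\lambda).
\end{equation}
Lemma \ref{lem:gibbs} gives $S(r)\le S(p)+\lambda W+\ln Z(\lambda)$, and the infimum over $\lambda$ yields
\begin{equation}\label{eq:PsiPhi}
\Psi(p,W)\le S(p)+\Phi(W).
\end{equation}
By Theorem \ref{thm:spec}, $S(\rho)-S(\sigma)\le\Phi(W)$ whenever $\|\rho-\sigma\|_{W_1}\le W$. Exchanging the two states proves the upper bounds.

Now let $p=(1,0,\ldots,0)$. Choose distinct strings $x^{(1)},\ldots,x^{(N)}$ with $|x^{(m)}|=\ell_m$, and let $q$ achieve \eqref{eq:Phimax}. The choice $r=q$, $\pi(1,x^{(m)})=q_m$ shows that $\Psi(p,W)\ge\Phi(W)$. Theorem \ref{thm:spec} then gives $\omega(W)\ge\Omega(p,W)>\Phi(W)-\ln2$.
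\end{proof}
\end{thm}

\subsection{Comparison with the previous bound}
Proposition \ref{prop:comp} quantifies the gain. In parts (b) and (c), the bound \eqref{eq:DT} is no better than $n\ln d$.

\begin{prop}\label{prop:comp}
\begin{enumerate}
\item[(a)] For all $0<W\le n$, $\Phi(W)$ is strictly smaller than the right-hand side of \eqref{eq:DT}.
\item[(b)] Fix $d$, and let $w_*\in(0,1-d^{-2})$ solve $f_{d^2}(w_*)=\ln d$. For $n\to\infty$,
\begin{equation}
\Phi(nw_*)\le n\ln d-\tfrac12\ln n+\ln\ln n+O(1).
\end{equation}
\item[(c)] For odd $n$, $\Phi(n/2)\le n\ln d-\frac12\ln d+n\ln2$.
\end{enumerate}
\begin{proof}
(a) For every finite $\lambda$,
\begin{equation}
Z(\lambda)<\sum_{x\in\mathcal X}\e^{-\lambda|x|}=\left(1+(d^2-1)\e^{-\lambda}\right)^n.
\end{equation}
If $W/n\le1-d^{-2}$, we choose the minimizer in \eqref{eq:f}. Otherwise, the right-hand side of \eqref{eq:DT} is at least $n\ln(d^2-1)>n\ln d\ge\Phi(W)$.

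(b) Let $\e^{\lambda_*}=(d^2-1)(1-w_*)/w_*>1$. Since $\ln d=\lambda_*w_*-\ln(1-w_*)$,
\begin{equation}
\binom nk(d^2-1)^k=N\,\e^{\lambda_*(k-nw_*)}\binom nkw_*^k(1-w_*)^{n-k}.
\end{equation}
The binomial probabilities are $O(n^{-1/2})$ uniformly in $k$. At least $m$ strings have weight at most $\ell_m$, so a geometric sum over $k\le\ell_m$ gives
\begin{equation}
m\le\frac{C\,N}{\sqrt n}\,\e^{\lambda_*(\ell_m-nw_*)},
\end{equation}
where $C$ depends only on $d$. For $0<\delta<1$ and $\lambda=(1-\delta)\lambda_*$, we obtain
\begin{equation}
\e^{\Phi(nw_*)}\le\sum_{m=1}^N\e^{-\lambda(\ell_m-nw_*)}\le\sum_{m=1}^N\left(\frac{C\,N}{m\sqrt n}\right)^{1-\delta}\le\frac N\delta\left(\frac C{\sqrt n}\right)^{1-\delta}.
\end{equation}
It suffices to take $\delta=1/\ln n$.

(c) Let $n=2s+1$. Separating the weights up to $s$ from the others,
\begin{equation}
Z(\ln d)\le\sum_{k=0}^s\binom nkd^k+N\,d^{-s-1}\le2^nd^s,
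\end{equation}
and we choose $\lambda=\ln d$ in \eqref{eq:Phi}.
\end{proof}
\end{prop}

In some cases the upper bound of Theorem \ref{thm:main} is exact.

\begin{ex}[Exact moduli]
Suppose that, for some unit vector $\psi$ and some strings with $|x^{(m)}|=\ell_m$, the $N$ vectors $U_{x^{(m)}}\psi$ are orthonormal. Mixing them with the weights that achieve \eqref{eq:Phimax} gives a state with entropy $\Phi(W)$ within distance $W$ of $\psi$, so $\omega=\Phi$.

For $n=1$, a vector of the canonical basis has this property, and $\Phi=f_d$ is Audenaert's bound. For $n=2$, a maximally entangled vector has it.

For six qubits, take the stabilizer state of the $[[6,0,4]]$ code \cite{CRSS}, whose nontrivial stabilizers all have weight at least 4. The 19 errors of weight at most 1 have distinct syndromes, none of which is shared with an error of weight 2. Two distinct errors of weight 2 with the same syndrome have disjoint supports, so the 135 errors of weight 2 produce at least 45 further syndromes. Distinct syndromes give orthogonal vectors, and $19+45=64$. The exact modulus for six qubits is therefore
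\begin{equation}
\omega(W)=\inf_{\lambda\ge0}\left(\lambda W+\ln\left(1+18\,\e^{-\lambda}+45\,\e^{-2\lambda}\right)\right).
\end{equation}
\end{ex}

\section{One-qudit marginals and side information}\label{sec:marg}
In this section, $\rho$ and $\sigma$ are states of $AR$ with $\rho_R=\sigma_R$. The conditional entropy $S(A|R)_\rho=S(\rho)-S(\rho_R)$ then satisfies
\begin{equation}
S(A|R)_\rho-S(A|R)_\sigma=S(\rho)-S(\sigma).
\end{equation}
A trivial $R$ gives statements on the von Neumann entropy of $n$ qudits.

\subsection{A dimension-free inequality}
Proposition \ref{prop:var} bounds the entropy difference by the distance and by expectation values of one-qudit observables.

\begin{prop}\label{prop:var}
Let $0<\epsilon\le1$. For each $i\in[n]$, let $\gamma_i$ and $\mu_i$ be positive definite operators on $\mathbb C^d$ with $\Tr\mu_i\le1$, and let
\begin{equation}
M_i=(1-\epsilon)\,\gamma_i+\epsilon\,(\Tr\gamma_i)\,\mu_i^{-1}.
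\end{equation}
Then
\begin{equation}\label{eq:var}
S(\rho)-S(\sigma)\le\|\rho-\sigma\|_{W_1}\ln\frac1\epsilon+\sum_{i=1}^n\left(\Tr[\sigma_i\ln M_i]-\Tr[\rho_i\ln\gamma_i]\right).
\end{equation}
\begin{proof}
Let $\lambda=\ln(1/\epsilon)$, $\Gamma=\bigotimes_i\gamma_i$ and $M=\bigotimes_iM_i$. We first prove the weaker inequality
\begin{equation}\label{eq:weak}
S(\rho)-S(\sigma)\le\lambda\|\rho-\sigma\|_{W_1}+\ln\Tr[\sigma M]-\Tr[\rho\ln\Gamma].
\end{equation}
We may assume $\sigma_R>0$, since compressing the $X^{(i)}$ of \eqref{eq:W1} to the support of $\sigma_R$ preserves the constraints and does not increase the trace norms. Consider the completely positive maps on the qudit $i$
\begin{equation}
\mathcal T_i(Y)=\I_i\otimes\Tr_i\left[\mu_i^{-1/2}\,Y\mu_i^{-1/2}\right],\qquad\mathcal N_i=(1-\epsilon)\,\mathrm{id}+\epsilon\,\mathcal T_i.
\end{equation}
Maps on different qudits commute. By Lemma \ref{lem:pinch} of the Appendix, any $Y\ge0$ satisfies
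\begin{equation}\label{eq:sand}
Y\le\mathcal N_i(Y),\qquad\epsilon\,\mathcal T_i(Y)\le\mathcal N_i(Y)\le\mathcal T_i(Y).
\end{equation}
Let $\tau=\mathcal N_1\cdots\mathcal N_n(\sigma)$. Since $\mu_i^{-1}\ge\I$, we have $\tau\ge\epsilon^n\,\I_A\otimes\sigma_R>0$, and we can set $H=-\ln\tau$. The logarithm is operator monotone and $\tau\ge\sigma$, so
\begin{equation}\label{eq:s1}
\Tr[\sigma H]\le S(\sigma).
\end{equation}
Next, let $Y_i=(\prod_{j\ne i}\mathcal N_j)(\sigma)$, so that $\tau=\mathcal N_i(Y_i)$. The operator $H^{(i)}=-\ln\mathcal T_i(Y_i)$ acts as the identity on the qudit $i$, and \eqref{eq:sand} gives $0\le H-H^{(i)}\le\lambda\I$. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:s2}
\Tr[\rho H]\le\Tr[\sigma H]+\lambda\|\rho-\sigma\|_{W_1}.
\end{equation}
The Gibbs variational principle and the Golden--Thompson inequality $\Tr\,\e^{B+C}\le\Tr[\e^B\e^C]$ for self-adjoint $B$, $C$ \cite{Bha} give
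\begin{equation}\label{eq:s3}
S(\rho)-\Tr[\rho H]+\Tr[\rho\ln\Gamma]\le\ln\Tr\,\e^{\ln\tau+\ln\Gamma}\le\ln\Tr[\tau\,\Gamma]=\ln\Tr[\sigma M],
\end{equation}
where the last step uses $\mathcal N_i^\dagger(\gamma_i)=M_i$. Adding \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} proves \eqref{eq:weak}.

We now move the logarithm inside the trace by taking $m$ copies. Fix $\delta>0$, and let $Q$ be the spectral projector of $\ln M^{\otimes m}$ on $A^m$ for the eigenvalues at most $m(\Tr[\sigma\ln M]+\delta)$. By the law of large numbers, $\Tr[Q\sigma^{\otimes m}]\to1$. The state
\begin{equation}
\sigma'=Q\,\sigma^{\otimes m}Q+\frac Q{\Tr Q}\otimes\Tr_{A^m}\left[(\I-Q)\,\sigma^{\otimes m}\right]
\end{equation}
has marginal $\sigma_R^{\otimes m}$ on $R^m$ and is supported in the range of $Q$, so
\begin{equation}
\ln\Tr\left[\sigma'M^{\otimes m}\right]\le m\left(\Tr[\sigma\ln M]+\delta\right).
\end{equation}
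The gentle measurement inequality $\|\theta-Q\theta Q\|_1\le2\sqrt{1-\Tr[Q\theta]}$, valid for any state $\theta$ \cite{Wil}, implies $\|\sigma'-\sigma^{\otimes m}\|_1\to0$. By Audenaert's inequality,
\begin{equation}
|S(\sigma')-mS(\sigma)|\le\tfrac m2\|\sigma'-\sigma^{\otimes m}\|_1\ln\dim(AR)+\ln2=o(m).
\end{equation}
By Lemma \ref{lem:basic}(c) and (d), $\|\rho^{\otimes m}-\sigma'\|_{W_1}\le m\|\rho-\sigma\|_{W_1}+o(m)$. Apply \eqref{eq:weak} to $\rho^{\otimes m}$ and $\sigma'$, which are states of $nm$ qudits with reference $R^m$. Dividing by $m$, and letting $m\to\infty$ and then $\delta\to0$, gives \eqref{eq:var}.
\end{proof}
\end{prop}

\subsection{The effective dimension}
Theorem \ref{thm:marg} interpolates between the classical constant $d$, obtained for pure marginals, and the constant $d^2$ of \eqref{eq:DT}.

\begin{thm}[$W_1$ continuity with the effective dimension]\label{thm:marg}
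Let $\rho_R=\sigma_R$ and $\|\rho-\sigma\|_{W_1}\le nw$. Then, with $D(\sigma)$ as in \eqref{eq:D},
\begin{equation}\label{eq:marg}
S(A|R)_\rho-S(A|R)_\sigma\le n\,f_{D(\sigma)}(w).
\end{equation}
In particular, if $D(\rho),D(\sigma)\le D$ and $w\le1-1/D$,
\begin{equation}
|S(\rho)-S(\sigma)|\le n\left(h_2(w)+w\ln(D-1)\right).
\end{equation}
\begin{proof}
In Proposition \ref{prop:var}, choose $\gamma_i=\I$ and $\mu_i=\sqrt{\sigma_i+\delta\I}/\Tr\sqrt{\sigma_i+\delta\I}$ with $\delta>0$. By the concavity of the logarithm,
\begin{equation}
\frac1n\sum_{i=1}^n\Tr[\sigma_i\ln M_i]\le\ln\left(1-\epsilon+\frac{\epsilon\,d}n\sum_{i=1}^n\Tr\left[\sigma_i\,\mu_i^{-1}\right]\right).
\end{equation}
For $\delta\to0$, the right-hand side tends to $\ln(1+\epsilon(D(\sigma)-1))$. Setting $\epsilon=\e^{-\lambda}$ and optimizing as in \eqref{eq:f} gives \eqref{eq:marg}. The second statement holds by symmetry, since $f_D$ is nondecreasing in $D$.
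\end{proof}
\end{thm}

The gain over \eqref{eq:DT} is $nw\ln\frac{d^2-1}{D-1}$. Proposition \ref{prop:tight} shows that it cannot be increased for $D=d,2d,\ldots,d^2$.

\begin{prop}[Optimality]\label{prop:tight}
Let $k\in[d]$ and $0<w\le1-1/(dk)$.
\begin{enumerate}
\item[(a)] For every $n$, equality holds in \eqref{eq:marg} for some $R$ and some states with $D(\sigma)=dk$.
\item[(b)] For trivial $R$, there are states with $D(\sigma)\le dk$, $\|\rho-\sigma\|_{W_1}\le nw$ and
\begin{equation}
S(\rho)-S(\sigma)\ge n\min\{f_{dk}(w),\ln k\}-o(n).
\end{equation}
\end{enumerate}
\begin{proof}
Let $P$ project onto $\mathbb C^k=\mathrm{span}\{|0\rangle,\ldots,|k-1\rangle\}$. For $(a,b)\in\mathbb Z_d\times\mathbb Z_k$, define the unitary $V_{(a,b)}|l\rangle=\e^{2\pi\mathrm ibl/k}|l+a\bmod d\rangle$, $0\le l<d$. The $n$-fold tensor products $V_x$ satisfy $\Tr[P^{\otimes n}V_x^\dagger V_y]=k^n\delta_{xy}$. Let $q$ be the i.i.d.\ distribution under which each component of $x$ is zero with probability $1-w$, and uniform on the other values otherwise. Then $S(q)=nf_{dk}(w)$. For a pure state $\sigma=|\psi\rangle\langle\psi|$, set
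\begin{equation}
\rho=\sum_xq(x)\,V_x\sigma V_x^\dagger.
\end{equation}
We have $\rho_R=\sigma_R$, and $\|\rho-\sigma\|_{W_1}\le nw$ by Lemma \ref{lem:basic}(b).

For (a), let $\psi$ be maximally entangled between $(\mathbb C^k)^{\otimes n}$ and $R$. Then $D(\sigma)=dk$, and the vectors $V_x\psi$ are orthonormal, so $S(\rho)=S(q)$.

For (b), let $\psi$ be Haar random in $(\mathbb C^k)^{\otimes n}$. Its marginals have rank at most $k$, so $D(\sigma)\le dk$. By \eqref{eq:Haar}, the mean squared overlaps of the $V_x\psi$ are at most $k^{-n}$. Lemma \ref{lem:mix} gives
\begin{equation}
\mathbb E\,S(\rho)\ge-\sum_xq(x)\ln\left(q(x)+k^{-n}\right)\ge\sum_xq(x)\min\{-\ln q(x),\,n\ln k\}-\ln2.
\end{equation}
We conclude because $-\frac1n\ln q(x)$ converges in probability to $f_{dk}(w)$.
\end{proof}
\end{prop}

\begin{rem}
We have $(\Tr\sqrt{\sigma_i})^2=\e^{S_{1/2}(\sigma_i)}$, where $S_\alpha$ is the R\'enyi entropy. No order $\alpha>1/2$ can replace $1/2$ in Theorem \ref{thm:marg}, even for trivial $R$. Since $S_\alpha$ is nonincreasing in $\alpha$, it suffices to consider $\alpha<1$. Take $n=2$ and $d=k+1$, let $P$ project onto the levels $1,\ldots,k$, and let $\psi$ be maximally entangled on these levels. The states
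\begin{equation}
\sigma=(1-t)|00\rangle\langle00|+t\,|\psi\rangle\langle\psi|,\qquad\rho=(1-t)|00\rangle\langle00|+t\,\frac{P\otimes P}{k^2}
\end{equation}
have distance at most $t$ and entropy difference $2t\ln k$. With $D=d\,\e^{S_\alpha(\sigma_1)}$, the bound would be $2f_D(t/2)\le t\ln(2\e D/t)$. For $k\to\infty$ we have $D/k^2\to t^{\alpha/(1-\alpha)}$. The bound would thus require $2\e\,t^{(2\alpha-1)/(1-\alpha)}\ge1$, which fails for small $t$.
\end{rem}

\section{Infinite-dimensional sites}\label{sec:energy}
Let each site now be infinite-dimensional, with Hamiltonian $G=\sum_{k\ge0}g_k|k\rangle\langle k|$ and $0=g_0\le g_1\le\ldots$. We assume that $\zeta(\beta)=\Tr\,\e^{-\beta G}$ is finite for all $\beta>0$, and we write
\begin{equation}
F(E)=\inf_{\beta>0}\left(\beta E+\ln\zeta(\beta)\right)
\end{equation}
for the maximum entropy of one site at energy $E$. The norm is defined by \eqref{eq:W1}, with an infimum over trace-class operators.

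Let $\omega_n(E,w)$ be the supremum of $\frac1n|S(\rho)-S(\sigma)|$ over the pairs of states of $n$ sites with mean total energies at most $nE$ and $\|\rho-\sigma\|_{W_1}\le nw$. The first part of Theorem \ref{thm:energy} extends Winter's one-site bound \cite[Lemma 15]{Win} to every $n$ with no change. The second part identifies the leading term for bosonic modes, both for $w\to0$ and for $E\to\infty$.

\begin{thm}[Energy-constrained $W_1$ continuity]\label{thm:energy}
For any $n\ge1$, $E>0$ and $0<w\le1/2$,
\begin{equation}\label{eq:en1}
\omega_n(E,w)\le h_2(w)+2w\,F(E/w).
\end{equation}
If $g_k=k$, $E\ge1$ and $0<w\le1/4$, then
\begin{equation}\label{eq:en2}
2w\ln\frac Ew-w\ln4\le\omega_n(E,w)\le2w\ln\frac Ew+w\ln\ln\frac1w+5w,
\end{equation}
where the upper bound holds for all $n$ and the lower bound for all even $n$.
\begin{proof}
Let $P_d$ project onto the first $d$ levels, and apply to each site the channel
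\begin{equation}
Y\mapsto P_dYP_d+\Tr[(\I-P_d)Y]\,|0\rangle\langle0|.
\end{equation}
This does not increase the energy. It does not increase the distance either, since it preserves the constraints in \eqref{eq:W1} and contracts the trace norm. For $d\to\infty$, the output converges to the input in trace norm. Under our assumption on $\zeta$, the entropy is trace-norm continuous on the states with bounded mean energy \cite[Lemma 15]{Win}. It is therefore enough to prove the upper bounds for states supported on the first $d$ levels of each site, with $d$ arbitrary.

Fix $\beta>0$, and let
\begin{equation}
\alpha=-\ln(1-w),\qquad\Sigma=\sum_{k\ge0}\frac1{\e^{\alpha+\beta g_k}-1}.
\end{equation}
The term $k=0$ gives $\Sigma\ge(1-w)/w\ge1$. In Proposition \ref{prop:var}, choose $\epsilon=1/(\zeta(\beta)\Sigma)\le1$ and, on the first $d$ levels,
\begin{equation}
\gamma_i=\e^{-\beta G},\qquad\mu_i=\frac1\Sigma\left(\e^{\alpha+\beta G}-\I\right)^{-1}.
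\end{equation}
Then $\Tr\mu_i\le1$ and $M_i\le\I+\epsilon\,\zeta(\beta)\,\mu_i^{-1}=\e^{\alpha+\beta G}$, so
\begin{equation}\label{eq:master}
\omega_n(E,w)\le w\ln\left(\zeta(\beta)\,\Sigma\right)+\alpha+2\beta E.
\end{equation}
Since $\e^{\alpha+\beta g_k}-1\ge\e^{\beta g_k}(\e^\alpha-1)$, we have $\Sigma\le\zeta(\beta)(1-w)/w$. The right-hand side of \eqref{eq:master} is then at most $h_2(w)+2w\ln\zeta(\beta)+2\beta E$, and the infimum over $\beta$ gives \eqref{eq:en1}.

For $g_k=k$, take $\beta=w/E$. For $E\ge1$ and $w\le1/4$, we have $\zeta(\beta)\le1+1/\beta\le5E/(4w)$ and
\begin{equation}
\Sigma\le\frac1{\e^\alpha-1}+\int_0^\infty\frac{\mathrm dy}{\e^{\alpha+\beta y}-1}=\frac{1-w}w+\frac Ew\ln\frac1w\le\frac{2E}w\ln\frac1w.
\end{equation}
As $\alpha\le2w$ and $\ln(5/2)<1$, \eqref{eq:master} gives the upper bound in \eqref{eq:en2}.

For the lower bound, let $k=\lceil E/2\rceil\le E$ and $K=\lceil E/w\rceil$. On two modes, let $\sigma$ be maximally entangled on the levels $0,\ldots,k-1$. Let $\theta$ be the maximally mixed state of the first mode on the levels $k,\ldots,k+K-1$, and set
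\begin{equation}
\rho=(1-2w)\,\sigma+2w\,\theta\otimes\sigma_2.
\end{equation}
Since $\Tr_1\rho=\Tr_1\sigma$, the distance is at most $2w$. Both mean energies are at most
\begin{equation}
(k-1)+2wk+w(K-1)\le\frac E2+\frac E2+E=2E.
\end{equation}
The state $\sigma$ is pure, and $\rho$ has $kK$ eigenvalues equal to $2w/(kK)$. Hence
\begin{equation}
S(\rho)-S(\sigma)\ge2w\ln\frac{kK}{2w}\ge2w\ln\frac{E^2}{4w^2}.
\end{equation}
We conclude by taking $n/2$ copies and using Lemma \ref{lem:basic}(d), whose proof does not depend on the dimension.
\end{proof}
\end{thm}

\section{Future perspectives}\label{sec:future}
Theorem \ref{thm:main} leaves less than one bit of room in the uniform continuity bound, and Theorems \ref{thm:marg} and \ref{thm:energy} show how local information on the states replaces the dimension. Three questions remain open.

\begin{itemize}
\item {\bf The last bit}

We have proved $\omega=\Phi$ for one and two qudits and for six qubits. Our sufficient condition for equality asks for a perfect packing of errors. We do not know the exact modulus when no such packing exists, nor whether a pure $\sigma$ is always extremal.

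\item {\bf The second-order term for bosonic modes}

The two sides of \eqref{eq:en2} differ by $w\ln\ln(1/w)+O(w)$. We do not know whether the double logarithm is necessary for large $n$.

\item {\bf Rate distortion theory}

Theorem \ref{thm:maj} constrains the whole spectrum, and hence every Schur concave function of it. It may therefore give one-shot converse bounds for compression with the $W_1$ distance as distortion measure, a problem proposed in Ref.~\cite{DMTL}.
\end{itemize}

\appendices
\section{Lemmas}
The first lemma adapts elementary facts of Ref.~\cite{DMTL} to the presence of a reference system.

\begin{lem}\label{lem:basic}
Let $X$ be self-adjoint on $AR$ with $\Tr_AX=0$, and let $\rho$, $\sigma$ be states with $\rho_R=\sigma_R$.
\begin{enumerate}
\item[(a)] Let $H$ be self-adjoint. If for each $i$ there is $H^{(i)}$, acting as the identity on the qudit $i$, with $0\le H-H^{(i)}\le\lambda\I$, then $\Tr[HX]\le\lambda\|X\|_{W_1}$.
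\item[(b)] If $U$ is a product of $k$ one-qudit unitaries, then $\|U\sigma U^\dagger-\sigma\|_{W_1}\le k$.
\item[(c)] $\|X\|_{W_1}\le n\|X\|_1$.
\item[(d)] $\|\rho^{\otimes m}-\sigma^{\otimes m}\|_{W_1}\le m\|\rho-\sigma\|_{W_1}$, where the reference on the left is $R^m$.
\end{enumerate}
\begin{proof}
(a) For any decomposition as in \eqref{eq:W1},
\begin{equation}
\Tr\left[HX^{(i)}\right]=\Tr\left[\left(H-H^{(i)}-\tfrac\lambda2\I\right)X^{(i)}\right]\le\tfrac\lambda2\big\|X^{(i)}\big\|_1,
\end{equation}
and we sum over $i$.

(b) Apply the unitaries one at a time. Each increment has trace norm at most 2 and vanishing partial trace over one qudit.

(c) Let $\mathcal E_i$ replace the qudit $i$ with the maximally mixed state. Since $\mathcal E_1\cdots\mathcal E_n(X)=0$, the operators $X^{(i)}=\mathcal E_1\cdots\mathcal E_{i-1}(X)-\mathcal E_1\cdots\mathcal E_i(X)$ are admissible in \eqref{eq:W1}. Each has trace norm at most $2\|X\|_1$.

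(d) Write $\rho^{\otimes m}-\sigma^{\otimes m}=\sum_{l=1}^m\rho^{\otimes(l-1)}\otimes(\rho-\sigma)\otimes\sigma^{\otimes(m-l)}$, and insert any decomposition of $\rho-\sigma$ in each term.
\end{proof}
\end{lem}

\begin{lem}\label{lem:gibbs}
Let $r$ be a probability distribution on $[N]$, and let $\pi\prec r$ be a probability distribution on a finite set with at least $N$ points. For any function $b>0$ on this set,
\begin{equation}
S(r)\le-\sum_z\pi(z)\ln b(z)+\ln\sum_{m=1}^Nb_m^\downarrow.
\end{equation}
\begin{proof}
The relative entropy between $r^\downarrow$ and the normalization of $(b_1^\downarrow,\ldots,b_N^\downarrow)$ is nonnegative, so
\begin{equation}
S(r)\le-\sum_{m=1}^Nr_m^\downarrow\ln b_m^\downarrow+\ln\sum_{m=1}^Nb_m^\downarrow.
\end{equation}
Now apply \eqref{eq:rearr} with $c=-\ln b$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:mix}
Let $v_z$ be finitely many random unit vectors with $\mathbb E|\langle v_z|v_{z'}\rangle|^2\le\kappa$ for $z\ne z'$. For any fixed probability distribution $\pi$, the state $\rho=\sum_z\pi(z)|v_z\rangle\langle v_z|$ satisfies
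\begin{equation}
\mathbb E\,S(\rho)\ge-\sum_z\pi(z)\ln\left((1-\kappa)\,\pi(z)+\kappa\right).
\end{equation}
\begin{proof}
We discard the $z$ with $\pi(z)=0$, so that every $v_z$ lies in the support of $\rho$. Jensen's inequality, applied first to the spectral measure of $\rho$ in $v_z$ and then to the expectation, gives
\begin{equation}
\mathbb E\,S(\rho)=-\sum_z\pi(z)\,\mathbb E\langle v_z|\ln\rho|v_z\rangle\ge-\sum_z\pi(z)\ln\mathbb E\langle v_z|\rho|v_z\rangle.
\end{equation}
Finally, $\mathbb E\langle v_z|\rho|v_z\rangle\le\pi(z)+\kappa(1-\pi(z))$.
\end{proof}
\end{lem}

The last lemma is a weighted form of the standard pinching inequality.

\begin{lem}\label{lem:pinch}
Let $\mu>0$ act on the qudit $i$, with $\Tr\mu\le1$. Any $Y\ge0$ on $AR$ satisfies
\begin{equation}
Y\le\I_i\otimes\Tr_i\left[\mu^{-1/2}\,Y\mu^{-1/2}\right].
\end{equation}
\begin{proof}
By linearity, we may take $Y=|v\rangle\langle v|$. Diagonalize $\mu=\sum_k\nu_k|k\rangle\langle k|$, and expand $v=\sum_k|k\rangle\otimes v_k$. For any vector $u=\sum_k|k\rangle\otimes u_k$, the Cauchy--Schwarz inequality and $\sum_k\nu_k\le1$ give
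\begin{equation}
|\langle u|v\rangle|^2\le\sum_k\frac{|\langle u_k|v_k\rangle|^2}{\nu_k}\le\sum_{k,l}\frac{|\langle u_l|v_k\rangle|^2}{\nu_k}=\langle u|\left(\I_i\otimes\sum_k\frac{|v_k\rangle\langle v_k|}{\nu_k}\right)|u\rangle,
\end{equation}
which is the stated inequality.
\end{proof}
\end{lem}

\end{document}
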